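\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ceq}{C_{equi}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\Ind}{Ind}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\title{Global Universality of Group Convolutional Neural Networks\\ Based on Exterior Ridgelet Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when finite group convolutional neural networks (GCNNs) are universal on the whole of a noncompact group $G$. The theorem of Sonoda, Ishikawa and Ikeda controls the error on a compact part of $G$, for targets that factor through a finite-dimensional projection. We remove both restrictions and measure the error in $L^p(G)$, $1\le p\le\infty$. For any bounded representation of a locally compact group on a Banach space, universality holds \emph{if and only if} every weak limit of orbits at infinity is a recurrent vector. Depth 2 then suffices for $p=\infty$, and depth 3 suffices, and can be necessary, for $p<\infty$. For mixing representations, we reach depth 2 for all $p$ by a closed-form \emph{exterior ridgelet transform}, whose neurons have compactly supported outputs. We characterize the activations for which this conclusion holds: ReLU qualifies and $\tanh$ does not. In particular, every continuous equivariant map $L^2(G)\to L^2(G)$ is a limit, uniformly on compact sets of inputs, of exactly equivariant networks with one hidden layer. On a dense class of such maps, $n$ channels give a relative error $O(n^{-1/2})$ for all inputs at once.
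\end{abstract}

\section{Introduction}

Group convolutional neural networks (GCNNs) build the symmetry of a task into the architecture. Many of the relevant groups are noncompact, including the translation, Euclidean and Lorentz groups. Sonoda, Ishikawa and Ikeda \cite{SII} treated all groups at once by extending the ridgelet transform \cite{Murata,Candes} to the networks
\begin{align}
\Phi(x)(g)=\sum_{i=1}^n c_i\,\sigma\big((a_i*x)(g)-b_i\big),\qquad (a*x)(g):=\iprod{T_{g^{-1}}x,a},\label{eq:net}
\end{align}
where $T$ is a representation of $G$ on a space $\X$. Their universality theorem makes
\[
\sup_{x\in K}\sup_{g\in L}|f(x)(g)-\Phi(x)(g)|
\]
small for compact sets $K\subset\X$ and $L\subset G$, provided that $x\mapsto f(x)(e)$ factors through a finite-dimensional projection. Ridgelet analysis has since been extended to deep networks \cite{SHII} and to infinite-dimensional inputs \cite{SGXII}. In this study, we take $L=G$, allow arbitrary continuous equivariant targets, and use the norm of the space in which the outputs live. (See \S\ref{sec:related} for a comparison with earlier work.)

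\paragraph{A Typical Problem for Images.}
Let $f:L^2(\RR^2)\to L^2(\RR^2)$ be continuous and translation equivariant. It may be nonlocal, as is $f(x)=\|x\|_2\,x$. Can \eqref{eq:net} approximate $f$ in the $L^2$ norm? A small error on a window $L$ says nothing about this, and even a uniformly small error on $\RR^2$ can have infinite $L^2$ norm. One can cut off the network outside a large box, as in \cite{Yarotsky}, but the cutoff destroys equivariance. Without a cutoff, an error bound on $K$ extends to all translates of $K$.

\paragraph{The Limit Set $\Omega$.}
As $g$ leaves every compact set, the vectors $T_{g^{-1}}x$ have weak limits, which form a set $\Omega$. A network reads its input through linear functionals, so it cannot tell the far tail of $x$ from such a limit. If its outputs decay, it must therefore vanish on $\Omega$. We show that this is the only obstruction to approximation.

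\paragraph{The Exterior Ridgelet Transform $R$.}
The classical reconstruction formula makes the output small at infinity by cancellation among infinitely many neurons, and discretization disturbs this cancellation. We construct a parameter distribution supported in $|\alpha|\le1\le b$, where $\alpha$ is the weight vector and $b$ is the bias. Each neuron is then switched off when the filter responses are small, so discretization creates no error at infinity.

\paragraph{Challenges and Contributions.}
The usual proof approximates $x\mapsto f(x)(e)$ by a fully-connected network on the compact set of translates $T_{g^{-1}}x$ with $x\in K$ and $g\in L$. For $L=G$ this set is not compact in general, and the error has to be integrated against an infinite measure. Our results are as follows.
\begin{enumerate}
\item We characterize the targets that GCNNs of any depth can approximate on all of $G$, and the bounded representations for which they are universal (Theorem~\ref{thm:general}).
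\item We prove that depth 2 is universal in every $L^p(G)$ for bounded mixing representations (Theorem~\ref{thm:shallow}). It is also universal for every orthogonal representation of $\mathrm E(n)$, $n\ge2$, and of a noncompact connected simple Lie group with finite center.
\item We show that the conditions on depth and activation are sharp (Theorem~\ref{thm:sharp}).
\item We give a dimension-free rate that needs no compactness in $x$ or in $g$ (Theorem~\ref{thm:rate}).
\end{enumerate}

\section{Notation and Basic Terminologies}

\paragraph{Notation.}
Scalars are real, and complex spaces are regarded as real ones. We write $t_+=\max\{t,0\}$ for ReLU and $|u|$ for the Euclidean norm. Throughout, $G$ is a noncompact locally compact Hausdorff group with identity $e$ and a left Haar measure, and $|L|$ is the measure of $L\subset G$. We write $g\to\infty$ when $g$ eventually leaves every compact set. Put $E_p:=L^p(G)$ for $1\le p<\infty$, and $E_\infty:=C_0(G)$, the continuous functions vanishing at infinity. We read $|L|^{1/\infty}$ as $1$.

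\subsection{Group Representation}
Let $\X$ be a Banach space, and let $T:G\to GL(\X)$ be a representation with continuous action $G\times\X\to\X$. We call $T$ \emph{bounded} if $\sup_g\|T_g\|<\infty$. Put $T_GK:=\{T_gx\mid g\in G,\ x\in K\}$.

Filters are taken from a linear subspace $\A$ of the dual of $\X$. We assume that $\A$ separates points, that it is invariant under the dual representation $T^*$, and that $g\mapsto T_g^*a$ is norm continuous for $a\in\A$. The basic case is an orthogonal representation on a Hilbert space, with $\A=\X$. The word \emph{weak} refers to the topology on $\X$ generated by $\A$. A \emph{filter bank} is a map $P:\X\to\RR^m$, $Px=(\iprod{x,a_j})_{j=1}^m$, with $a_j\in\A$.

\subsection{Networks}
An activation $\sigma:\RR\to\RR$ is always continuous. A \emph{$\sigma$-network} on $\RR^m$ is a finite sum $N(u)=\sum_ic_i\sigma(\alpha_i\cdot u-b_i)$. We use two known facts.
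\begin{itemize}
\item[(U1)] If $\sigma$ is not a polynomial, every $F\in C(\RR^m)$ is a uniform limit of $\sigma$-networks on each bounded set \cite{Leshno}.
\item[(U2)] Every $F\in C_0(\RR^m)$ is a uniform limit of ReLU networks on all of $\RR^m$ \cite{vanNuland}.
\end{itemize}
For a function $F$ on $\X$, put $\Ind[F](x)(g):=F(T_{g^{-1}}x)$. The \emph{depth-2 $\sigma$-GCNNs} \eqref{eq:net} are the maps $\Ind[N\circ P]$. As \emph{depth-3 $\sigma$-GCNNs}, we need only the maps $\Ind[N_1\circ N\circ P]$, where $N_1$ is a $\sigma$-network on $\RR$.

A \emph{general GCNN} first computes $(a_j*x)_{j=1}^m$ and then applies finitely many layers, ending with one channel. Each layer is either a pointwise continuous map $\RR^k\to\RR^l$, or a convolution $v\mapsto\int_G\dd\kappa(h)\,v(\,\cdot\,h)$ with a matrix $\kappa$ of finite signed Radon measures.

\subsection{Universality}
Let $\Ceq(\X;E_p)$ be the space of continuous maps $f:\X\to E_p$ satisfying $f(T_gx)=f(x)(g^{-1}\,\cdot\,)$ for all $g$ and $x$. For compact $K\subset\X$, put
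\[
\|f\|_{K,p}:=\sup_{x\in K}\|f(x)\|_{L^p(G)}=\sup_{x\in T_GK}\|f(x)\|_{L^p(G)}.
\]
A class of networks \emph{$p$-approximates} $f$ if, for every compact $K$ and $\eps>0$, it contains a $\Phi$ with $\|f-\Phi\|_{K,p}<\eps$. It is \emph{$p$-universal} if it $p$-approximates every $f\in\Ceq(\X;E_p)$.

\section{Behavior at Infinity on Abstract Banach Space $\X$}
We introduce the conditions on $T$ and $\sigma$ that appear in the main results.

\subsection{Limit Set $\Omega$ and Recurrent Vectors}
\begin{dfn}
For compact $K\subset\X$ and compact $L\subset G$, the \emph{tail} is $Z(K,L):=\{T_{g^{-1}}x\mid x\in K,\ g\notin L\}$. Put
\[
\Omega_K:=\bigcap_{L}\overline{Z(K,L)}^{\,\mathrm{weak}},\qquad \Omega:=\bigcup_K\Omega_K .
\]
A vector $y$ is \emph{recurrent} if $\|T_gy-y\|\to0$ along some net $g\to\infty$.
\end{dfn}
Each $\Omega_K$ is $T$-invariant, because $T_{h^{-1}}Z(K,L)=Z(K,Lh)$. A vector with noncompact stabilizer, such as $0$, is recurrent. For bounded $T$, the recurrent vectors are exactly the common zeros of all targets.

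\begin{lem}\label{lem:rec}
Let $T$ be bounded and $1\le p\le\infty$. If $y$ is recurrent, then $f(y)=0$ for every $f\in\Ceq(\X;E_p)$. Otherwise, there is an $f\in\Ceq(\X;E_p)$ with values in $C_c(G)$ and $f(y)(e)=1$.
\end{lem}
See Appendix~\ref{sec:pf.rec} for the proof.

\subsection{Decaying Filters and Mixing}
\begin{dfn}
A filter $a\in\A$ is \emph{decaying} if $a*x\in C_0(G)$ for all $x\in\X$. Put
\[
\X_\infty:=\{y\in\X\mid\iprod{y,a}=0\text{ for every decaying }a\}.
\]
We call $T$ \emph{mixing} if every filter is decaying. In that case $\X_\infty=\{0\}$.
\end{dfn}
If $T$ is bounded and $a$ is decaying, then $\{a*x\mid x\in K\}$ is compact in $C_0(G)$. Hence
\begin{align}
\sup_{z\in Z(K,L)}|\iprod{z,a}|\to0\quad\text{as $L$ increases},\label{eq:decay}
\end{align}
and in particular $\Omega\subset\X_\infty$.

\subsection{Gated Activation Functions}
\begin{dfn}
An activation $\sigma$ is \emph{gated} if some $\sigma$-network on $\RR$ vanishes on a nonempty open interval without vanishing identically.
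\end{dfn}
Suppose that $\sigma$ is a polynomial of degree $<k$ on some open interval, but is not a polynomial on $\RR$. Its $k$-th differences with small step vanish on an interval. They cannot all vanish identically, since then $\sigma^{(k)}=0$ as a distribution. Thus $\sigma$ is gated. This covers ReLU and its powers, leaky ReLU, ELU and hard $\tanh$. Real-analytic activations, such as $\tanh$, softplus and GELU, are not gated.

\section{Main Results}

\subsection{Exterior Ridgelet Transform and Reconstruction Formula}
Fix a filter bank $P$ with filters $a_1,\dots,a_m$, and put $a_\alpha:=\sum_j\alpha_ja_j$ for $\alpha\in\RR^m$. As in \cite{SII}, the integral representation of a ReLU GCNN is
\[
S[\gamma](x)(g):=\int_{\RR^m\times\RR}\gamma(\alpha,b)\,\big((a_\alpha*x)(g)-b\big)_+\,\dd\alpha\,\dd b .
\]
Let $w(\alpha):=\exp(-1/(1-|\alpha|^2))$ for $|\alpha|<1$, and $w(\alpha):=0$ otherwise. Put
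\[
\Gamma(u):=\frac12\int_{\RR^m}w(\alpha)\,(\alpha\cdot u-1)_+^2\,\dd\alpha .
\]
This continuous function is zero for $|u|\le1$ and positive for $|u|>1$.

\begin{dfn}
Let $q=\sum_dq_d$ be a polynomial on $\RR^m$, with $q_d$ homogeneous of degree $d$. The \emph{exterior ridgelet transform} of $f=\Ind[(\Gamma q)\circ P]$, relative to this presentation, is
\[
R[f](\alpha,b):=1_{\{b\ge1\}}\sum_d\frac{(1-b)^d}{d!}\,\big(q_d(\partial)w\big)(\alpha).
\]
\end{dfn}

\begin{thm}[Reconstruction formula]\label{thm:recon}
For $f$ as above, $S[R[f]](x)(g)=f(x)(g)$ for all $x$ and $g$. Suppose further that $|Pz|\le\Lambda$ on $T_GK$ for some $\Lambda>1$, and that $|Pz|\le1$ on a tail $Z(K,L)$. Then the Riemann sums of $S[R[f]]$ over $[-1,1]^m\times[1,\Lambda]$ converge to $f$ in $\|\cdot\|_{K,p}$ for all $1\le p\le\infty$. Their neurons satisfy $|\alpha|\le1\le b$, and each of them vanishes for $x\in K$, $g\notin L$.
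\end{thm}
See Appendix~\ref{sec:pf.recon} for the proof. The proof of Theorem~\ref{thm:shallow} shows that, for bounded mixing $T$, these maps $f$ approximate every target.

\subsection{Global Universality of Finite GCNNs}

\begin{thm}[Main Theorem 1/3]\label{thm:general}
Let $T$ be bounded and $1\le p\le\infty$. Let $\sigma$ be non-polynomial if $p=\infty$, and gated if $p<\infty$. For $f\in\Ceq(\X;E_p)$, the following are equivalent.
\begin{itemize}
\item[(i)] General GCNNs $p$-approximate $f$.
\item[(ii)] $f$ vanishes on $\Omega$.
\item[(iii)] The $\sigma$-GCNNs of depth 2 (if $p=\infty$) or depth 3 (if $p<\infty$) $p$-approximate $f$.
\end{itemize}
Each of the classes in (i) and (iii) is $p$-universal if and only if every vector in $\Omega$ is recurrent. For ReLU, (ii) implies (iii) even if $T$ is unbounded.
\end{thm}
See Appendix~\ref{sec:pf.general} for the proof. The criterion for universality does not depend on $p$.

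The targets of \cite{SII} have the form $f=\Ind[F\circ P]$ with $F$ continuous. If such an $f$ lies in $\Ceq(\X;C_0(G))$, it satisfies (ii) for every $T$. Indeed, $F\circ P$ is weakly continuous and uniformly small on far tails, so it vanishes on the invariant set $\Omega$. If $T$ is bounded, then (U1) on the bounded set $P(T_GK)$ approximates such an $f$ uniformly on $K\times G$ even without decay. In both cases the window $L$ in \cite{SII} can be replaced by $G$. Theorem~\ref{thm:general} also covers finite $p$, and targets that are only norm continuous.

The next theorem removes the third layer. We call $\Phi$ \emph{localized on $K$} if the functions $\Phi(x)$, $x\in K$, all vanish outside one compact subset of $G$.

\begin{thm}[Main Theorem 2/3]\label{thm:shallow}
Let $T$ be bounded, $1\le p\le\infty$ and $f\in\Ceq(\X;E_p)$.
\begin{itemize}
\item[(a)] Let $\sigma$ be gated. If $f$ vanishes on $\X_\infty$, then for every compact $K$ and $\eps>0$ there is a depth-2 $\sigma$-GCNN $\Phi$, localized on $K$, with $\|f-\Phi\|_{K,p}<\eps$. Hence depth-2 $\sigma$-GCNNs are $p$-universal whenever $\X_\infty$ consists of recurrent vectors, and in particular whenever $T$ is mixing.
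\item[(b)] Conversely, let $\X=\A$ be a separable Hilbert space. If such localized approximants exist for all $K$ and $\eps$, then $f$ vanishes on $\X_\infty$.
\item[(c)] Let $T$ be mixing, and suppose that $x\mapsto a*x$ is bounded from $\X$ to $L^p(G)$ for each $a\in\A$. Then depth-2 $\sigma$-GCNNs are $p$-universal for every locally Lipschitz non-polynomial $\sigma$.
\end{itemize}
\end{thm}
See Appendix~\ref{sec:pf.shallow} for the proof.

\subsection{Sharpness in Activation and Depth}

\begin{thm}[Main Theorem 3/3]\label{thm:sharp}
Let $\sigma$ be continuous and $1\le p<\infty$.
\begin{itemize}
\item[(a)] If $\sigma$ is not gated, there is a mixing orthogonal representation of a countable abelian group for which depth-2 $\sigma$-GCNNs are not $p$-universal.
\item[(b)] For every $\sigma$, there is an orthogonal representation of a countable abelian group for which $\Omega$ consists of recurrent vectors, but depth-2 $\sigma$-GCNNs are not $p$-universal.
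\end{itemize}
\end{thm}
See Appendix~\ref{sec:pf.sharp} for the proof. For $p<\infty$, it follows that \emph{depth-2 $\sigma$-GCNNs are $p$-universal for all bounded mixing representations if and only if $\sigma$ is gated}. It also follows that depth 3 in Theorem~\ref{thm:general} cannot be lowered for any activation.

\subsection{Approximation Rate for All Inputs}
Let $G$ be second countable and act on $\X=L^2(G;\RR^d)$ by left translation. For a compact set $W\subset G$, let $B_W$ be the set of filters $a\in\X$ supported in $W$ with $\|a\|_2\le1$.

\begin{thm}\label{thm:rate}
Let $\gamma$ be a finite signed Borel measure on $B_W\times[0,\infty)$ with total variation $\|\gamma\|$, and put $f(x)(g):=\int((a*x)(g)-b)_+\,\dd\gamma(a,b)$. For every $n\ge1$, there is a depth-2 ReLU GCNN $\Phi_n$ with $n$ channels and filters in $B_W$ such that
\[
\|f(x)-\Phi_n(x)\|_{L^2(G)}\le\frac{12\,\|\gamma\|\,|W^{-1}|^{1/2}}{\sqrt n}\,\|x\|_2\qquad\text{for all }x\in\X .
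\]
\end{thm}
See Appendix~\ref{sec:pf.rate} for the proof. The ReLU approximants constructed for Theorem~\ref{thm:shallow} have positive biases. So, by Example~\ref{ex:regular}, these maps $f$ form a dense class in $\Ceq(\X;L^2(G))$ as $W$ varies.

\section{Examples}

\subsection{Signals on a Group}
\begin{ex}\label{ex:regular}
Let $\X$ be a closed left-invariant subspace of $L^r(G;\RR^d)$, $1\le r<\infty$, or of $C_0(G;\RR^d)$, which we count as $r=\infty$. Take filters $a\in C_c(G;\RR^d)$, so that $(a*x)(g)=\int_G x(gh)\cdot a(h)\,\dd h$. By H\"older's inequality and the density of $C_c$, the map $x\mapsto a*x$ is bounded into $C_0(G)$. By Minkowski's inequality, it is bounded into $L^r(G)$. Thus $T$ is mixing, and depth-2 GCNNs with compactly supported filters are $p$-universal in two cases:
\begin{itemize}
\item for all $p$, when $\sigma$ is gated;
\item for all $p\ge r$, when $\sigma$ is locally Lipschitz and non-polynomial.
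\end{itemize}
The groups $\ZZ^n$ and $\RR^n$ give ordinary CNNs. This answers the question in the introduction.
\end{ex}

\subsection{Euclidean and Simple Lie Groups}
\begin{ex}[Scalar fields]
For $G=\mathrm E(n)$, identify $L^2(\RR^n)$ with the right-$\mathrm O(n)$-invariant functions in $L^2(G)$. Averaging over $\mathrm O(n)$ is the orthogonal projection onto this subspace. By Example~\ref{ex:regular}, every continuous $\mathrm E(n)$-equivariant map $L^2(\RR^n)\to L^2(\RR^n)$ is a limit, uniformly on compact sets, of the equivariant maps
\[
\Phi(x)(s)=\sum_ic_i\int_{\mathrm O(n)}\sigma\Big(\int_{\RR^n}x(s+Ut)\,a_i(t)\,\dd t-b_i\Big)\dd U,\qquad a_i\in C_c(\RR^n).
\]
\end{ex}

\begin{ex}[Arbitrary orthogonal representations]
Let $G$ be a noncompact connected simple Lie group with finite center, such as $\mathrm{SO}_0(3,1)$. The Howe--Moore theorem \cite{HM} states that an orthogonal representation of $G$ is mixing on the orthogonal complement of its invariant vectors. So $\X_\infty$ consists of invariant vectors.

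For $G=\mathrm E(n)$, $n\ge2$, the same holds with translation-invariant vectors. We recall the classical argument (cf.\ \cite{Chou}). Let $v$ be orthogonal to these vectors. Its spectral measure $\nu_v$ for the translations has no atom at $0$. The average $\bar\nu=\int_{\mathrm O(n)}\nu_{T_Uv}\,\dd U$ is a mixture of uniform measures on spheres, so its Fourier transform vanishes at infinity. This property passes to all measures absolutely continuous with respect to $\bar\nu$. We have $\nu_v\ll\bar\nu$, since $U\mapsto\nu_{T_Uv}(B)$ is continuous for each Borel set $B$. Hence the translates of $v$ tend weakly to zero, and compactness of $\mathrm O(n)$ gives mixing.

In both cases $\X_\infty$ consists of recurrent vectors. Depth-2 ReLU GCNNs are therefore $p$-universal for \emph{every} orthogonal representation and every $p$.
\end{ex}

\subsection{A Representation for Which No Depth Suffices}
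\begin{ex}
Let $\mu$ be the classical Riesz product $\prod_{j\ge0}(1+\cos4^j\theta)$, normalized as a probability measure on the circle. Let $k\in\ZZ$ act on the complex space $L^2(\mu)$ by multiplication by $e^{ik\theta}$. We have $\widehat\mu(k)=2^{-\sum|\eps_j|}$ if $k=\sum\eps_j4^j$ with $\eps_j\in\{0,\pm1\}$, and $\widehat\mu(k)=0$ otherwise. Hence $\widehat\mu(4^j+k)\to\widehat\mu(k)/2$ for each $k$, so $T_{4^j}1\to\frac12$ weakly. The constant function $\frac12$ thus lies in $\Omega$. It is not recurrent, because $\widehat\mu(k)\le\frac12$ for $k\ne0$. By Theorem~\ref{thm:general}, general GCNNs are not $p$-universal for any $p$.
\end{ex}

\section{Discussion}

\subsection{Related Works on (G)CNN Universality}\label{sec:related}

\paragraph{Ridgelet Analysis.}
The model \eqref{eq:net} and its integral representation are from \cite{SII}. Sonoda, Hashimoto, Ishikawa and Ikeda \cite{SHII} obtained reconstruction formulas for deep continuous networks, including GCNNs. Sonoda, Galimberti, Xu, Ishikawa and Ikeda \cite{SGXII} constructed a ridgelet transform on infinite-dimensional Hilbert spaces, with universality and an $n^{-1/2}$ rate on compact sets of inputs. Their finite networks have finite-dimensional range, so with values in $L^2(G)$ they are equivariant only when they are zero.

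\paragraph{Noncompact Group CNN.}
The closest $L^2$ result is due to Yarotsky \cite{Yarotsky}. For translations and for $\mathrm{SE}(2)$, he showed that the continuous equivariant maps are exactly the limit points of certain deep convnets. Those networks are fully discrete, which ours need not be, but they contain a spatial cutoff and are equivariant only in the limit. Kumagai and Sannai \cite{KS} gave a sup-norm universality theorem for maps between $C_0$-spaces, allowing noncompact groups. The case $r=p=\infty$ of Example~\ref{ex:regular} is of that type. We know of no earlier criterion for general representations, and no earlier $L^p(G)$-universality theorem, $p<\infty$, for exactly equivariant networks on general noncompact groups. Rates for finite-dimensional equivariant models are studied in \cite{Siegel}.

\paragraph{Fading Memory.}
Boyd and Chua \cite{BC} and Sandberg and Xu \cite{SX} approximate shift-invariant systems uniformly over all times or positions. They require fading memory, or myopia, which is a form of weak continuity. The use of a weak topology to handle a noncompact set of shifts goes back to this literature. Our targets need only be norm continuous.

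\paragraph{Fully-Connected Networks.}
On unbounded Euclidean domains, shallow networks are universal in the sup norm \cite{vanNuland} but can fail to be so in $L^p$ \cite{WQ}. Kratsios and Zamanlooy \cite{KZ} contrast ReLU with analytic activations when the support of the target must be matched. Theorem~\ref{thm:sharp} is in a similar spirit, but all its inputs lie in a bounded set and the failure comes from slowly decaying matrix coefficients.

\paragraph{Techniques.}
The density behind Theorem~\ref{thm:recon} is dual to Helgason's support theorem for the Radon transform \cite{Helgason}. Producing polynomial factors by differentiating in the weights is an idea found in \cite{Strichartz} and \cite{Leshno}. Lemma~\ref{lem:hull} uses a standard device for ridge functions \cite{Pinkus}. Theorem~\ref{thm:rate} is a scale-invariant version of the sampling argument of \cite{Barron,Bach}.

\subsection{Review of Assumptions}

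\paragraph{Group and Representation.}
We need neither unimodularity nor amenability of $G$, and neither reflexivity nor a basis for $\X$. For unbounded $T$, we prove only the sufficiency of condition (ii), for ReLU.

\paragraph{Network Architecture.}
For a fixed non-mixing representation and $p<\infty$, Theorem~\ref{thm:shallow} describes the limits of localized depth-2 networks. We do not determine the limits of all depth-2 networks in that case.

\paragraph{Rates.}
The formula in Theorem~\ref{thm:recon} and the rate in Theorem~\ref{thm:rate} concern dense classes. We claim no rate for an arbitrary continuous target.

\appendix
\section{Proofs}

\paragraph{Additional Notation.}
Let $s_\eta(t):=(t-\eta)_+-(-t-\eta)_+$ be the soft threshold, so that $|t-s_\eta(t)|=\min\{|t|,\eta\}$. Uniformly for $v$ in a compact subset of $E_p$, we have
\begin{align}
\|1_{G\setminus L}\,v\|_p\to0,\qquad\|v(\,\cdot\,h)-v\|_p\to0,\qquad\|v-s_\eta\circ v\|_p\to0,\label{eq:compact}
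\end{align}
as the compact set $L$ increases, as $h\to e$, and as $\eta\to0$, respectively. Each limit holds for $v\in C_c(G)$, and each expression is uniformly Lipschitz in $v$ (for $h$ near $e$), which gives the uniformity.

\subsection{Lemma~\ref{lem:rec}}\label{sec:pf.rec}
\begin{proof}
Suppose that $T_{g_\iota}y\to y$ with $g_\iota\to\infty$. For compact $W\subset G$,
\[
\|1_Wf(y)\|_p=\lim_\iota\|1_Wf(T_{g_\iota}y)\|_p=\lim_\iota\|1_{g_\iota^{-1}W}f(y)\|_p=0.
\]
Hence $f(y)=0$.

Now let $y$ be non-recurrent. Passing to the equivalent norm $\sup_g\|T_gx\|$, assume that $T$ is isometric. Choose $\delta>0$ such that $D:=\{g\mid\|T_gy-y\|<4\delta\}$ is relatively compact, and put
\[
f(x)(g):=\big(1-\|x-T_gy\|/\delta\big)_+ .
\]
This map is equivariant, Lipschitz in $x$ for the sup norm, and satisfies $f(y)(e)=1$. If $\|x-x_0\|<\delta$, then $f(x)$ vanishes outside $\{g\mid\|x_0-T_gy\|<2\delta\}$. This set is contained in $g_0D$ for any of its elements $g_0$. So near each $x_0$ the outputs have a common compact support, and $f$ is continuous into $E_p$.
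\end{proof}

\subsection{Theorem~\ref{thm:recon}}\label{sec:pf.recon}
\begin{proof}
Put $u:=PT_{g^{-1}}x$, so that $(a_\alpha*x)(g)=\alpha\cdot u$. The beta integral gives
\[
\int_1^\infty\frac{(b-1)^d}{d!}\,(t-b)_+\,\dd b=\frac{(t-1)_+^{d+2}}{(d+2)!}.
\]
The right-hand side is of class $C^{d+1}$, and $w\in C_c^\infty(\RR^m)$. Integrating by parts $d$ times in $\alpha$, we obtain
\begin{align*}
S[R[f]](x)(g)&=\sum_d(-1)^d\int\big(q_d(\partial)w\big)(\alpha)\,\frac{(\alpha\cdot u-1)_+^{d+2}}{(d+2)!}\,\dd\alpha\\
&=\sum_dq_d(u)\int w(\alpha)\,\frac{(\alpha\cdot u-1)_+^2}{2}\,\dd\alpha=\Gamma(u)q(u).
\end{align*}
For $|u|\le\Lambda$, only $|\alpha|\le1$ and $1\le b\le\Lambda$ contribute. The integrand is uniformly continuous in $(\alpha,b,u)$ on $[-1,1]^m\times[1,\Lambda]\times\{|u|\le\Lambda\}$. Hence the Riemann sums converge uniformly for $|u|\le\Lambda$. For $x\in K$ and $g\notin L$, we have $|u|\le1$, so $\Gamma(u)$ and all the neurons vanish. The error in $\|\cdot\|_{K,p}$ is therefore at most $|L|^{1/p}$ times the uniform error.
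\end{proof}

\subsection{Three Auxiliary Lemmas}

\begin{lem}[Finite-dimensional reduction]\label{lem:reduce}
Let $f\in\Ceq(\X;E_p)$, let $K\subset\X$ be compact, and let $\eps>0$.
\begin{itemize}
\item[(a)] If $f$ vanishes on $\Omega$, there are a filter bank $P:\X\to\RR^m$, a function $F\in C_c(\RR^m)$ and a compact $L\subset G$ such that $F\circ P=0$ on $Z(K,L)$ and $\|f-\Ind[F\circ P]\|_{K,p}<\eps$. Here $T$ may be unbounded.
\item[(b)] If $T$ is bounded and $f$ vanishes on $\X_\infty$, we can also arrange that $F(u)=0$ for $|u|\le2$ and that $|Pz|\le1$ on $Z(K,L)$.
\end{itemize}
\end{lem}

\begin{proof}
\textbf{Step 1 (Smoothing).}
If $p<\infty$, take a probability density $\phi\in C_c(G)$ supported near $e$, and replace $f(x)$ by $g\mapsto\int f(x)(gh)\phi(h)\,\dd h$. By \eqref{eq:compact} and Minkowski's inequality, the change is arbitrarily small in $\|\cdot\|_{K,p}$. This operation commutes with left translations and is bounded on $L^p(G)$. By H\"older's inequality and the density of $C_c(G)$, it is also bounded from $L^p(G)$ to $C_0(G)$. Every zero of $f$ remains a zero. We may thus assume that $f$ is continuous into both $E_p$ and $C_0(G)$. Then $f=\Ind[f_e]$, where $f_e(x):=f(x)(e)$ is continuous.

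\medskip\noindent\textbf{Step 2 (Thresholding).}
By \eqref{eq:compact}, choose $\eta>0$ such that $F_0:=s_\eta\circ f_e$ satisfies $\|f-\Ind[F_0]\|_{K,p}<\eps/2$. Put
\[
C:=\{T_{g^{-1}}x\mid x\in K,\ g\in G,\ |f(x)(g)|\ge\eta\}.
\]
Since $f(K)$ is compact in $C_0(G)$, the pairs $(x,g)$ appearing here form a compact set. Hence $C$ is norm compact. Moreover, $F_0=0$ on $T_GK\setminus C$, and $f$ has no zero in $C$. If $C$ is empty, take $F=0$ and $P=0$. Assume from now on that it is not.

\medskip\noindent\textbf{Step 3 (Separating $C$ from a tail).}
We find a filter bank $P'$, a continuous function $\psi\ge0$ and a compact $L$ such that
\begin{align}
\psi\circ P'>0\ \text{ on }C,\qquad\psi\circ P'=0\ \text{ on }Z(K,L).\label{eq:sep}
\end{align}
In case (a), $C\cap\Omega_K=\emptyset$. The sets $C\cap\overline{Z(K,L)}^{\,\mathrm{weak}}$ are weakly compact and form a downward directed family with empty intersection. So one of them is empty, and we fix that $L$. Each $y\in C$ then has a filter bank $P_y$ with $|P_y(z-y)|\ge1$ for all $z\in Z(K,L)$. Cover $C$ by finitely many sets $\{z\mid|P_{y_j}(z-y_j)|<1\}$. Let $P'$ be the concatenation of the $P_{y_j}$, and put $\psi((u_j)_j):=\sum_j(1-|u_j-P_{y_j}y_j|)_+$.

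In case (b), $C\cap\X_\infty=\emptyset$. Each $y\in C$ has a decaying filter $a$ with $\iprod{y,a}>2$. By compactness, there is a bank $P'$ of decaying filters with $|P'z|>2$ on $C$. By \eqref{eq:decay}, choose $L$ with $|P'z|\le1/2$ on $Z(K,L)$. Put $\psi(u'):=(|u'|-2)_+$.

\medskip\noindent\textbf{Step 4 (Approximation on the remaining compact set).}
Let $M:=\{T_{g^{-1}}x\mid x\in K,\ g\in L\}$. On this compact set, put $H:=F_0/(\psi\circ P')$ where the denominator is positive, and $H:=0$ elsewhere. The relatively open sets $\{\psi\circ P'>0\}$ and $M\setminus C$ cover $M$, and $H=0$ on the second. So $H$ is continuous.

Since $\A$ separates points, the Stone--Weierstrass theorem applies to $H$. For any $\delta>0$, it gives a filter bank $P''$ and a polynomial $Q$ with
\[
|F_0-(\psi\circ P')\,(Q\circ P'')|\le\delta\quad\text{on }M .
\]
In case (b), we rescale $P''$, and $Q$ accordingly, so that $|P''z|\le1/2$ on the bounded set $T_GK$.

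Put $P:=(P',P'')$ and $F(u',u''):=\chi(u',u'')\psi(u')Q(u'')$, where $\chi\in C_c(\RR^m)$ equals $1$ on $PM$. By \eqref{eq:sep}, $Z(K,L)$ does not meet $C$, so both $F_0$ and $F\circ P$ vanish on $Z(K,L)$. Hence
\[
\|\Ind[F_0]-\Ind[F\circ P]\|_{K,p}\le\delta|L|^{1/p},
\]
which is less than $\eps/2$ for small $\delta$. The additional properties in (b) hold by construction.
\end{proof}

\begin{lem}[Univariate approximation]\label{lem:1d}
Let $\Lambda>1$ and $\delta>0$, and let $h\in C[-\Lambda,\Lambda]$ vanish on $[-1,1]$.
\begin{itemize}
\item[(a)] If $\sigma$ is gated, there is a $\sigma$-network $N$ that vanishes on $[-1,1]$ and satisfies $|N-h|\le\delta$ on $[-\Lambda,\Lambda]$.
\item[(b)] If $\sigma$ is locally Lipschitz and non-polynomial, there is a $\sigma$-network $N$ with $|N(t)-h(t)|\le\delta|t|$ on $[-\Lambda,\Lambda]$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By splitting $h$ and reflecting, assume that $h=0$ on $[-\Lambda,1]$. Take a nonzero $\sigma$-network $\tau$ and a maximal nondegenerate interval on which it vanishes. This interval has a finite endpoint. After an affine change of variable, $\tau=0$ on $[-2\Lambda,0]$ and $0\in\supp\tau$. For $1\le b\le\Lambda$, the network $\tau(\,\cdot\,-b)$ vanishes on $[-\Lambda,1]$. It suffices to show that $h$ lies in the closed span of these networks in $C[1,\Lambda]$.

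Let a nonzero finite signed measure $\nu$ on $[1,\Lambda]$ annihilate them, and let $\tilde\nu$ be its image under $t\mapsto\Lambda-t$. Then $(\tau1_{[0,\Lambda]})*\tilde\nu$ vanishes on $(-\infty,\Lambda-1]$. Titchmarsh's theorem \cite[Theorem~4.3.3]{Hormander} states that
\[
\min\supp(u*v)=\min\supp u+\min\supp v
\]
for nonzero compactly supported distributions on $\RR$. Hence $\min\supp\tilde\nu\ge\Lambda-1$. So $\nu$ is concentrated at $1$, where $h$ vanishes. The Hahn--Banach theorem concludes the proof.

(b) Let $\lambda\in\RR$, and let $b$ be such that $\sigma$ is differentiable at $-b$, as it is for almost every $b$. Then
\[
\psi_{\lambda,b}(t):=\frac{\sigma(\lambda t-b)-\sigma(-b)}{t}
\]
extends continuously to $t=0$, and $t\,\psi_{\lambda,b}(t)$ is a $\sigma$-network. Since $h(t)/t$ is continuous, it suffices to show that the $\psi_{\lambda,b}$ span a dense subspace of $C[-\Lambda,\Lambda]$.

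Let a finite signed measure $\nu$ annihilate them. For $\phi\in C_c^\infty(\RR)$, integrate against $\phi(b)\,\dd b$. The local Lipschitz bound justifies Fubini's theorem, and we get
\[
\int\!\!\int_0^\lambda(\sigma*\phi)'(st)\,\dd s\,\dd\nu(t)=0\qquad\text{for all }\lambda .
\]
Differentiating $k+1$ times at $\lambda=0$ gives $(\sigma*\phi)^{(k+1)}(0)\int t^k\,\dd\nu(t)=0$ for each $k\ge0$. As $\sigma$ is not a polynomial, the first factor is nonzero for some $\phi$. So all moments of $\nu$ vanish, and $\nu=0$.
\end{proof}

\begin{lem}[Zeros of shallow networks]\label{lem:hull}
If a $\sigma$-network $N$ on $\RR^m$ vanishes on a nonempty connected open set $V$, then it vanishes on the convex hull $\conv V$.
\end{lem}

\begin{proof}
Write $N(u)=\sum_{l=1}^sh_l(\theta_l\cdot u)$, with continuous $h_l$ and nonzero, pairwise non-parallel $\theta_l$. Fix $l$. For each $j\ne l$, choose $v_j$ with $v_j\cdot\theta_j=0$ and $v_j\cdot\theta_l=1$. Applying $\prod_{j\ne l}\partial_{v_j}$ in the sense of distributions gives $h_l^{(s-1)}(\theta_l\cdot u)=0$ on $V$. Hence $h_l$ is a polynomial on the interval $\theta_l\cdot V=\theta_l\cdot\conv V$. Thus $N$ agrees on $\conv V$ with a polynomial, which is zero because it vanishes on $V$.
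\end{proof}

\subsection{Theorem~\ref{thm:general}}\label{sec:pf.general}
\begin{proof}
Clearly (iii) implies (i). The criterion for universality follows from the equivalence and Lemma~\ref{lem:rec}.

\medskip\noindent\textbf{Step 1 ((i) implies (ii)).}
Let $y\in\Omega_K$. There is a net $(x_\iota,g_\iota)$ with $x_\iota\in K$ and $g_\iota\to\infty$ such that $z_\iota:=T_{g_\iota^{-1}}x_\iota\to y$ weakly. The net $z_\iota$ is bounded. For $a\in\A$ and compact $W\subset G$, the set $\{T_g^*a\mid g\in W\}$ is norm compact. Hence the functions $a*z_\iota$ are uniformly bounded and converge to $a*y$ uniformly on compact sets.

Pointwise continuous layers preserve this mode of convergence. So do convolution layers, because finite Radon measures are tight. Therefore $\Phi(z_\iota)\to\Phi(y)$ uniformly on compact sets, for every general GCNN $\Phi$.

Choose $\Phi$ with $\|f-\Phi\|_{K\cup\{y\},p}<\eps$. Since $\Phi(z_\iota)(h)=\Phi(x_\iota)(g_\iota h)$, for compact $W$ we have
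\[
\|1_Wf(y)\|_p\le\eps+\lim_\iota\|1_{g_\iota W}\Phi(x_\iota)\|_p\le2\eps+\limsup_\iota\|1_{g_\iota W}f(x_\iota)\|_p=2\eps .
\]
The last equality follows from \eqref{eq:compact}, because $g_\iota W$ is eventually disjoint from any compact set. As $\eps$ and $W$ are arbitrary, $f(y)=0$.

\medskip\noindent\textbf{Step 2 ((ii) implies (iii)).}
Take $P$, $F$ and $L$ from Lemma~\ref{lem:reduce}(a), and let $\delta>0$. There is a $\sigma$-network $N$ with $|N-F|\le\delta$ on $P(T_GK)$. This follows from (U1) if $T$ is bounded, since a gated $\sigma$ is not a polynomial, and from (U2) for ReLU and arbitrary $T$. For $p=\infty$, the network $\Ind[N\circ P]$ is the required one.

Let $p<\infty$. The set $N(P(T_GK))$ is bounded, because $F$ is. Apply Lemma~\ref{lem:1d}(a) to $s_\delta$, after rescaling the variable. It gives a $\sigma$-network $N_1$ that vanishes on $[-\delta,\delta]$ and satisfies $|N_1(t)-t|\le2\delta$ on this set. On $Z(K,L)$ we have $F\circ P=0$, hence $|N\circ P|\le\delta$, hence $N_1\circ N\circ P=0$. Consequently,
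\[
\|\Ind[F\circ P]-\Ind[N_1\circ N\circ P]\|_{K,p}\le3\delta|L|^{1/p}.
\]
Since $L$ does not depend on $\delta$, the assertion follows.
\end{proof}

\subsection{Theorem~\ref{thm:shallow}}\label{sec:pf.shallow}
\begin{proof}
\textbf{Step 1 (ReLU approximants).}
Suppose that $f$ vanishes on $\X_\infty$. Take $P$, $F$ and $L$ from Lemma~\ref{lem:reduce}(b), and take $\Lambda>2$ with $|Pz|\le\Lambda$ on $T_GK$. The function $F/\Gamma$, defined as $0$ for $|u|\le2$, is continuous. By the Weierstrass theorem, for any $\delta>0$ there is a polynomial $q$ with $|F-\Gamma q|\le\delta$ for $|u|\le\Lambda$. Both $F$ and $\Gamma q$ vanish for $|u|\le1$, so
\[
\|\Ind[F\circ P]-\Ind[(\Gamma q)\circ P]\|_{K,p}\le\delta|L|^{1/p}.
\]
For small $\delta$, Theorem~\ref{thm:recon} now gives a network
\[
\Phi_0(x)=\sum_{i=1}^nc_i\,(a_{\alpha_i}*x-b_i)_+,\qquad|\alpha_i|\le1\le b_i,
\]
with $\|f-\Phi_0\|_{K,p}<\eps$. For $x\in K$, we have $|a_{\alpha_i}*x|\le\Lambda$ on $G$ and $|a_{\alpha_i}*x|\le1$ outside $L$.

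\medskip\noindent\textbf{Step 2 (Parts (a) and (c)).}
Each function $h_i(t):=(t-b_i)_+$ vanishes on $[-1,1]$. Replace it by a $\sigma$-network $N_i$ from Lemma~\ref{lem:1d} with accuracy $\delta'$, and put $\Phi(x):=\sum_ic_iN_i(a_{\alpha_i}*x)$. This is a depth-2 $\sigma$-GCNN.

In (a), $\Phi(x)$ vanishes outside $L$ for $x\in K$, and $\|\Phi-\Phi_0\|_{K,p}\le\delta'|L|^{1/p}\sum_i|c_i|$. The statement on universality follows from Lemma~\ref{lem:rec}.

In (c), every target vanishes on $\X_\infty=\{0\}$ by Lemma~\ref{lem:rec}, so Step~1 applies, and
\[
\|\Phi-\Phi_0\|_{K,p}\le\delta'\sum_i|c_i|\sup_{x\in K}\|a_{\alpha_i}*x\|_p .
\]
In both cases, a small $\delta'$ gives $\|f-\Phi\|_{K,p}<\eps$.

\medskip\noindent\textbf{Step 3 (Part (b)).}
Let $a\perp\Omega$. Every weak cluster point of $T_{g^{-1}}x$ as $g\to\infty$ lies in $\Omega$, so weak compactness of balls shows that $a$ is decaying. Hence $\X_\infty$ lies in the closed span of $\Omega$. Since $\Omega$ is closed under scalar multiplication, its span is $\conv\Omega$. By continuity, it suffices to show that $f(y)=0$ for $y\in\conv\Omega$.

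Choose a convex symmetric compact set $K$ with dense span such that $y\in K$ and $y\in\conv\Omega_K$. Let $\Phi=\Ind[N\circ P]$ be localized on $K$, with $\|f-\Phi\|_{K,p}<\eps$. We may take $P$ surjective. Then $N\circ P=0$ on some tail $Z(K,L)$.

Each set $PT_{g^{-1}}K$ is compact, convex and symmetric, and it spans $\RR^m$. It is therefore the closure of its interior, which contains $0$. The union $V$ of these interiors over $g\notin L$ is connected and open, and $P\Omega_K\subset\overline V$. By Lemma~\ref{lem:hull} and continuity, $N\circ P$ vanishes on $\conv\Omega_K$. This set is $T$-invariant, so $\Phi(y)=0$ and $\|f(y)\|_p<\eps$.
\end{proof}

\subsection{Theorem~\ref{thm:sharp}}\label{sec:pf.sharp}
\begin{proof}
Put $m=1$ in (a) and $m=2$ in (b). Let $u^*:=(\frac14,\dots,\frac14)\in\RR^m$, and for $k\ge2$ put
\[
D_k:=\{u\in[-1,1]^m\mid\min_j|u_j|\le1/k\}.
\]

\noindent\textbf{Step 1 (Quantitative unique continuation).}
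A $\sigma$-network on $\RR^m$ that vanishes on $D_k$ also vanishes at $u^*$. For $m=1$, this holds because $\sigma$ is not gated. For $m=2$, it follows from Lemma~\ref{lem:hull}, since the interior of $D_k$ is connected and contains $(\frac12,0)$ and $(0,\frac12)$.

Let $\mathcal N_k$ be the set of $\sigma$-networks $N$ on $\RR^m$ with $k$ neurons, with $|c_l|,|\alpha_l|,|b_l|\le k$, and with $|N(u^*)|\ge1/k$. Its parameter set is compact. So there is a $\beta_k>0$ with $\max_{D_k}|N|\ge\beta_k$ for all $N\in\mathcal N_k$. Choose $\delta_k\in(0,1)$ such that
\begin{align}
|\sigma(s)-\sigma(s')|\le\frac{\beta_k}{2k^2}\qquad\text{whenever }|s|\le3k\text{ and }|s-s'|\le\delta_k.\label{eq:modulus}
\end{align}

\noindent\textbf{Step 2 (A slowly mixing representation).}
Take disjoint finite sets $I_k$, $k\ge2$, with
\[
\#I_k\ge k^3\delta_k^{-2}+(2k/\beta_k)^p .
\]
Let $I$ be their union, and put $t_i:=1/k$ for $i\in I_k$. Let $G_0$ be the discrete group of finite subsets of $I$ under symmetric difference. Let $\mathcal H$ be the $L^2$ space of the product probability measure on $\{\pm1\}^I$ whose coordinates $\omega_i$ have means $t_i$, and let $\xi\in\mathcal H$ be the constant $1$. Let $U_g$ be multiplication by $\prod_{i\in g}\omega_i$.

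Then $U$ is an orthogonal representation with cyclic vector $\xi$, and $\iprod{U_g\xi,\xi}=\prod_{i\in g}t_i$. This product exceeds a given $\eta>0$ for only finitely many $g$, so $U$ is mixing. Moreover,
\[
U_{\{i\}}\xi=t_i\xi+v_i,\qquad v_i:=\omega_i-t_i,
\]
where the $v_i$ are pairwise orthogonal and $\|v_i\|\le1$.

Let $G:=G_0^m$ act componentwise on $\X=\A:=\mathcal H^m$. For $m=1$, this is mixing. For $m=2$, a net tending to infinity in $G$ has a subnet along which one fixed coordinate tends to infinity. By \eqref{eq:decay}, every vector in $\Omega$ then has a zero component. It thus has an infinite stabilizer and is recurrent.

Write $u\xi:=(u_j\xi)_{j=1}^m$ for $u\in\RR^m$. Put $K:=\{u\xi\mid u\in[-1,1]^m\}$ and $y:=u^*\xi$. Since $\iprod{U_g\xi,\xi}\le\frac12$ for $g\ne\emptyset$, the vector $y$ is not recurrent. By Lemma~\ref{lem:rec}, there is an $f\in\Ceq(\X;\ell^p(G))$ with $f(y)(e)=1$.

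\medskip\noindent\textbf{Step 3 (Lower bound).}
Let $\Phi$ be a depth-2 $\sigma$-GCNN with $\Phi(y)(e)\ne0$. We claim that $\|\Phi\|_{K,p}=\infty$. For all large $k$, the network has at most $k$ channels, its parameters satisfy $|c_l|,\|a_l\|,|b_l|\le k$, and $N(u):=\Phi(u\xi)(e)$ belongs to $\mathcal N_k$.

Take $u\in D_k$ with $|N(u)|\ge\beta_k$, and $j$ with $|u_j|\le1/k$. Let $x\in K$ be obtained from $u\xi$ by multiplying its $j$-th component by $k$. For $i\in I_k$, let $g_i\in G$ have $\{i\}$ in the $j$-th position and the identity elsewhere. Regard $v_i$ as a vector in the $j$-th summand of $\X$. Then
\[
T_{g_i^{-1}}x=u\xi+ku_jv_i,\qquad|ku_j|\le1 .
\]
Bessel's inequality gives $\sum_i\iprod{v_i,a_l}^2\le k^2$ for each $l$. Hence all but at most $k^3\delta_k^{-2}$ indices $i\in I_k$ satisfy $|\iprod{v_i,a_l}|\le\delta_k$ for every $l$. We also have $|\iprod{u\xi,a_l}-b_l|\le3k$ and $\sum_l|c_l|\le k^2$. For these indices, \eqref{eq:modulus} therefore gives $|\Phi(x)(g_i)-N(u)|\le\beta_k/2$. It follows that
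\[
\|\Phi(x)\|_p^p\ge(2k/\beta_k)^p\,(\beta_k/2)^p=k^p ,
\]
and the claim follows as $k\to\infty$.

So every depth-2 $\sigma$-GCNN satisfies either $\|f-\Phi\|_{K,p}=\infty$ or $\Phi(y)(e)=0$. In both cases, $\|f-\Phi\|_{K,p}\ge1$.
\end{proof}

\subsection{Theorem~\ref{thm:rate}}\label{sec:pf.rate}
\begin{proof}
Assume that $\|\gamma\|=1$ and $|W|>0$, since the other cases follow by scaling or are trivial. Put $\mathcal H:=L^2(W;\RR^d)$ and $F(z):=\int(\iprod{z,a}-b)_+\,\dd\gamma(a,b)$ for $z\in\mathcal H$. Draw $(a_i,b_i)_{i=1}^n$ independently from $|\gamma|$, and let $c_i=\pm1$ be the value of $\dd\gamma/\dd|\gamma|$ at $(a_i,b_i)$. Put $F_n(z):=\frac1n\sum_ic_i(\iprod{z,a_i}-b_i)_+$.

\medskip\noindent\textbf{Step 1 (A scale-invariant bound).}
For $z=\rho v$ with $\rho>0$ and $\|v\|=1$, the inequality $\iprod{v,a}\le1$ gives
\[
\rho^{-1}(\iprod{z,a}-b)_+=\big(\iprod{v,a}-\min\{b/\rho,1\}\big)_+ .
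\]
Let $\eps_i$ be independent random signs. The contraction principle \cite[Theorem~4.12]{LT} states that $\mathbb E\sup_{t}|\sum_i\eps_i\varphi(t_i)|\le2\,\mathbb E\sup_{t}|\sum_i\eps_it_i|$, for $t$ in a bounded subset of $\RR^n$ and $1$-Lipschitz $\varphi$ with $\varphi(0)=0$. Together with symmetrization, it yields
\[
\mathbb E\sup_{z\ne0}\frac{|F(z)-F_n(z)|}{\|z\|}\le\frac4n\Big(\mathbb E\Big\|\sum_i\eps_ia_i\Big\|+\mathbb E\sup_{\rho>0}\Big|\sum_i\eps_i\min\{b_i/\rho,1\}\Big|\Big).
\]
The suprema are measurable because $\mathcal H$ is separable. The first expectation on the right is at most $\sqrt n$. For the second, write $\min\{b/\rho,1\}=\int_0^11_{\{b>\rho s\}}\,\dd s$, condition on the $b_i$, and order them decreasingly. The supremum is then at most $\max_k|\sum_{i\le k}\eps_i|$, whose expectation is at most $2\sqrt n$ by Doob's $L^2$ inequality. Hence some sample satisfies
\[
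|F(z)-F_n(z)|\le12\,n^{-1/2}\|z\|\qquad\text{for all }z\in\mathcal H .
\]

\noindent\textbf{Step 2 (Integration over $G$).}
Put $z_g:=x(g\,\cdot\,)|_W$. Then $f(x)(g)=F(z_g)$, and $\Phi_n(x)(g):=F_n(z_g)$ is a GCNN of the required form. With $\Delta$ the modular function of $G$,
\[
\int_G\|z_g\|^2\,\dd g=\int_W\int_G|x(gh)|^2\,\dd g\,\dd h=\|x\|_2^2\int_W\Delta(h)^{-1}\,\dd h=|W^{-1}|\,\|x\|_2^2 .
\]
Squaring the bound of Step~1 and integrating over $g$ proves the theorem.
\end{proof}

\end{document}
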